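# Sharp Mesh-Dependence Bounds for an Operator-Splitting Method in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Ferris solve discretized control problems by a Douglas–Rachford iteration that moves a fraction α of each diagonal block into the constrained step and may use any symmetric positive definite metric $H$. This article determines how the iteration count grows with the number $N$ of time steps. We consider strictly convex–concave linear-quadratic problems with bounded box constraints, in which the initial control influences the terminal penalty. We count the iterations needed to halve the error, in the method's own norm, for the worst linear term and starting point. With the best fixed metric, the count has order $1$ for $\alpha=0$, order $N$ for fixed $0<\alpha<1$, and order $N^2/\log^2N$ for $\alpha=1$. The upper bound in the middle case assumes at least as many primal controls, and as many dual controls, as states. The lower bounds cover all metrics, including dense ones, and all relaxation factors in $(0,1]$. They are attained by metrics that keep the constrained step parallel. Multiples of the identity, used in the original implementation, give order $N^2$ at best for each fixed $\alpha>0$.

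*Key words:* Complementarity, operator splitting, optimal control, lower bounds.

---

Discretizing an extended linear-quadratic control problem [15] at $N$ time points gives a monotone affine variational inequality: find $x\in\mathcal B$ such that

$$\langle Mx+q,\,x'-x\rangle\ge0\qquad\forall x'\in\mathcal B. \tag{1}$$

Here $M$ is block tridiagonal, with diagonal blocks $M_{[t]}$, and $\mathcal B$ is a product over the time steps. Write $\operatorname{sol}(M,q,\mathcal B)$ for the solution. Eckstein and Ferris [7, Section 3.2] choose $\alpha\in[0,1]$, set

$$M_1=\alpha\operatorname{diag}(M_{[1]},\dots,M_{[N]}),\qquad M_2=M-M_1,$$

and iterate

$$\hat x^k=\operatorname{sol}\big(H+M_1,\;q+(M_2-H)x^k,\;\mathcal B\big), \tag{2}$$

$$(H+M_2)(x^{k+1}-x^k)=2\lambda_kH(\hat x^k-x^k). \tag{3}$$

They prove convergence for every symmetric positive definite *metric* $H$ when the $\lambda_k$ stay away from 0 and 1. If $H$ is block diagonal, (2) separates into $N$ small problems. Their experiments use $H=\nu I$ and show a strong sensitivity to α on the harder problems. We ask how fast the method can be made by any choice of $H$ and $\{\lambda_k\}$.

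For a solution $x^*$, the convergence theory controls

$$e^k=(I+H^{-1}M_2)(x^k-x^*)$$

in the norm $\|e\|_H=(e^\top He)^{1/2}$. Let $K$ be the least $k$ such that $\|e^k\|_H\le\frac12\|e^0\|_H$ for all $x^0$ and all $q$. Thus $H$ may depend on $M$ and $\mathcal B$, but must serve every linear term, as it does when one factorization is reused. For a fixed problem that is *definite* and *coupled*, in the sense of Section 1.1, we obtain the following orders for $K$.

| Fixed α | Best $H=\nu I$ | Best $H$ |
|---|---|---|
| $\alpha=0$ | not determined here | $\Theta(1)$ |
| $0<\alpha<1$ | $\Theta(N^2)$ | $\Theta(N)$ |
| $\alpha=1$ | $\Theta(N^2)$ | $\Theta(N^2/\log^2N)$ |

The $O(N)$ bound requires the primal and dual controls each to have at least the dimension of the state. If α varies with $N$, then $K$ can be kept bounded if and only if $\alpha N$ is bounded.

Section 1 describes the problem and collects basic estimates. The classical linear rate for Douglas–Rachford splitting [11], its tight forms [9], and the associated parameter and metric selection rules [8, 10] rest on strong monotonicity or strong convexity. Here the symmetric parts of $M_1$ and $M_2$ vanish on all states and costates. Mesh dependence has been analyzed for other splittings of linear saddle-point systems [3], and scalability for Schwarz methods in parabolic control [12]. The control solvers of [14, 17] keep the dynamics entirely in the linear solve, as $\alpha=0$ does. We know of no earlier bounds in terms of $N$ for (2)–(3).

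Section 2 proves the lower bounds. Linearizing on a face is standard [4], as is the quadratic cost of averaging a slow rotation [1, 2]. The new step is to control all metrics at once. We replace $M_2$ by $cM_2$ and compare two faces through a perturbation determinant whose dependence on $c$ does not involve $H$.

Section 3 constructs matching metrics. The diagonal ones are analyzed by the usual passage from an error bound to a linear rate (see, for example, [6]). One of them uses exponential time weights, which are familiar from waveform relaxation [13]. The $O(N)$ metric couples the states to the controls, so that strict convexity in the controls also damps the states. Its analysis borrows the idea of hypocoercivity [16] and the estimate for averaged iterates used in [1], although the algorithm itself neither averages over iterations nor restarts.

Section 4 discusses the scope of the results.

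## 1. The Control Problem and Its Splitting

### 1.1 The Discretized Problem

Take the time interval to be $[0,1]$ and let $\delta=1/(N-1)$. Stage $t$ has a control $u_t\in\mathcal U_t$, a costate $y_t\in\Re^s$, a dual control $v_t\in\mathcal V_t$, and a state $w_t\in\Re^s$. The sets $\mathcal U_t,\mathcal V_t$ are nonempty, closed, and convex. The corresponding rows of $Mx$ are

$$\begin{aligned}
u_t:&\quad P_tu_t-B_t^\top y_t-D_{t-1}^\top v_{t-1},\\
y_t:&\quad B_tu_t-w_t+A_{t-1}w_{t-1},\\
v_t:&\quad Q_tv_t+C_tw_t+D_tu_{t+1},\\
w_t:&\quad y_t-C_t^\top v_t-A_t^\top y_{t+1},
\end{aligned}\tag{4}$$

with out-of-range terms omitted.

The endpoint matrices $P_1=P^L$, $B_1=B^L$, $Q_N=Q^R$, $C_N=C^R$ do not depend on $N$. All other $P_t,B_t,Q_t,C_t,D_t$, and all $A_t-I$, are δ times samples of fixed continuous functions $\tilde P,\tilde B,\tilde Q,\tilde C,\tilde D,\tilde A$. Let $L\ge1$ bound the norms of these functions and of the endpoint matrices. The $P_t$ and $Q_t$ are symmetric positive semidefinite. Apart from $u_1$ and $v_N$, the controls have dimension $h$ and the dual controls have dimension $m$.

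We use two hypotheses.

- The problem is **definite** if $\tilde P(\tau),\tilde Q(\tau),P^L,Q^R\succeq L^{-1}I$. Eliminating $y$ and $w$ then leaves a strongly monotone problem, so (1) has a unique solution for each $q$.
- The problem is **coupled** if all $\mathcal U_t,\mathcal V_t$ are bounded boxes with nonempty interior and $C^R\Psi B^L\ne0$, where Ψ is the transition matrix of $\dot w=\tilde Aw$ over $[0,1]$. Only the lower bounds need this hypothesis.

Throughout, $N$ is sufficiently large. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $N$, $q$, and the starting point. In the lower bounds, $C$ is also independent of $H$ and $\{\lambda_k\}$.

Group the variables as $\xi=(u,v)$ and $\zeta=(y,w)$. Subscripts ξ and ζ denote the corresponding parts of other vectors. Then

$$M=\begin{bmatrix}\Pi&E\\-E^\top&S\end{bmatrix},\qquad 
M_1=\alpha\begin{bmatrix}\Pi_0&E\\-E^\top&J\end{bmatrix}.$$

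Here $\Pi_0=\operatorname{diag}(P_t,Q_t)$ is the symmetric part of Π, the matrix $S$ is skew-symmetric, and $J(y,w)=(-w,y)$.

Let $W$ be diagonal, with weight 1 on $u_1$ and $v_N$ and weight δ on the rest of ξ. Besides the Euclidean norm $\|\cdot\|$, we use

$$|\xi|^2=\xi^\top W\xi,\qquad |g|_*^2=g^\top W^{-1}g,\qquad \|\zeta\|_\infty=\max_t\|(y_t,w_t)\|.$$

**Lemma 1.** *For all $x=(\xi,\zeta)$,*

$$\|E^\top\xi\|\lesssim|\xi|,\qquad |(M_2x)_\xi|_*\lesssim|\xi|+\|\zeta\|_\infty,\qquad \|(M_2x)_\zeta\|\lesssim|\xi|+\|\zeta\|. \tag{5}$$

*The matrix $S$ is invertible, and if $S\zeta=E^\top\xi+g$, then*

$$\|\zeta\|_\infty\lesssim|\xi|+\sqrt N\,\|g\|. \tag{6}$$

*Proof.* The bounds (5) follow from (4), because the weights of the $2N$ blocks of ξ sum to 4. The system $S\zeta=g'$ is a forward recursion for $w$ and a backward recursion for $y$. Products of consecutive $A_t$ have norm at most $\exp L$, so $\|\zeta\|_\infty\lesssim\sum_t\|g'_t\|$. The Cauchy–Schwarz inequality now gives (6). ■

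### 1.2 The Error Recursion

From now on, $x=(\xi,\zeta)$ and $\hat x=(\hat\xi,\hat\zeta)$ denote the *errors* of the iterates in (2)–(3). We omit the index $k$ when possible. Set $d=\hat x-x$, so that (3) reads $e^{k+1}=e^k+2\lambda_kd^k$. The next lemma is the standard descent inequality.

**Lemma 2.** *For $\lambda_k\in(0,1]$,*

$$\|e^k\|_H^2-\|e^{k+1}\|_H^2\ \ge\ 4\lambda_k(1-\lambda_k)\|d\|_H^2+4\lambda_k\big(\hat x^\top M_1\hat x+x^\top M_2x\big). \tag{7}$$

*Equality holds if $\hat x^\top(Hd+M_1\hat x+M_2x)=0$.*

*Proof.* Adding the variational inequalities (1) and (2), each tested at the solution of the other, gives $\hat x^\top(Hd+M_1\hat x+M_2x)\le0$. Hence

$$\begin{aligned}d^\top He&=\hat x^\top(Hd+M_2x)-\|d\|_H^2-x^\top M_2x\\&\le-\hat x^\top M_1\hat x-\|d\|_H^2-x^\top M_2x.\end{aligned}$$

Now expand $\|e+2\lambda_kd\|_H^2$. ■

Because ζ is unconstrained, the ζ-rows of $Hd+M_1\hat x+M_2x$ vanish. We record this fact in two forms:

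$$S\zeta=E^\top\tilde\xi-(Hd)_\zeta-\alpha Jd_\zeta,\qquad \tilde\xi=\xi+\alpha d_\xi=(1-\alpha)\xi+\alpha\hat\xi, \tag{8}$$

$$(M_2x)_\zeta=-\alpha J\zeta+\varrho,\qquad \varrho=\alpha E^\top\hat\xi-(Hd)_\zeta-\alpha Jd_\zeta. \tag{9}$$

## 2. Lower Bounds

In this section the problem is coupled, $H$ is any metric, and $\{\lambda_k\}$ is any sequence in $(0,1]$. Operator norms are those induced by $\|\cdot\|_H$.

### 2.1 Two Faces of the Box

Fix $i,j$ with $(C^R\Psi B^L)_{ji}\neq0$, and put

$$f=(C^RA_{N-1}\cdots A_1B^L)_{ji},\qquad \gamma=P^L_{ii}Q^R_{jj}.$$

By convergence of Euler's method, $f$ has a nonzero limit as $N\to\infty$.

Let the columns of $Z_0$ be the unit vectors of the coordinates in ζ. Form $Z_1$ by appending the unit vectors of $(u_1)_i$ and $(v_N)_j$. For $p\in\{0,1\}$, choose $x^*$ as follows: $\zeta^*=0$, the coordinates not selected by $Z_p$ are at their lower bounds, and any remaining coordinates are at their midpoints. Let $q^p=-Mx^*+g$, where $g$ is positive on the coordinates at their bounds and zero elsewhere. Then $x^*$ is a strictly complementary solution for $q=q^p$.

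The solution of (2) depends continuously on $e$. For small $e$ it therefore has the same active set as $x^*$, which means

$$\hat x\in\operatorname{im}Z_p,\qquad Z_p^\top(Hd+M_1\hat x+M_2x)=0. \tag{10}$$

By Lemma 2, small errors stay small. For $c>0$, define

$$Y_p=Z_p\big(Z_p^\top(H+M_1)Z_p\big)^{-1}Z_p^\top H,\qquad U_p=2Y_p-I,$$

$$V_c=2(H+cM_2)^{-1}H-I,\qquad T_p(c)=U_pV_c,\qquad T_p=T_p(1).$$

Then (10) says that $\hat x=Y_pV_1e$. Consequently $T_pe=e+2d$, and

$$e^{k+1}=\big((1-\lambda_k)I+\lambda_kT_p\big)e^k. \tag{11}$$

Any real orbit of (11), suitably scaled, is a run of the algorithm. We also note that

$$x\in\operatorname{im}Z_p\quad\Longrightarrow\quad d=-Y_pH^{-1}Mx, \tag{12}$$

because such an $x$ equals $Y_pH^{-1}(H+M_1)x$.

For any vector $g$, with $a=Y_pg$ and $a'=(H+cM_2)^{-1}Hg$, expansion gives

$$\|g\|_H^2-\|U_pg\|_H^2=4a^\top M_1a,\qquad \|g\|_H^2-\|V_cg\|_H^2=4c\,a'^\top M_2a'. \tag{13}$$

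Thus $U_p$, $Y_p$, $V_c$, and $T_p(c)$ are nonexpansive. Define

$$\sigma_p=\min_{e\ne0}\frac{\|(I-T_p)e\|_H}{\|e\|_H}.$$

This minimum is the same over real and complex vectors.

**Lemma 3.** *Let $e^0$ be a real minimizer. Then (11) needs at least $1/(2\sigma_p)$ steps to halve its norm. If $T_p$ is an isometry, then*

$$\|e^k\|_H^2\ge(1-\sigma_p^2/4)^k\|e^0\|_H^2\qquad\forall k,$$

*and at least $3/\sigma_p^2$ steps are needed.*

*Proof.* The matrices in (11) are nonexpansive and commute with $T_p$, so $\|d^k\|_H$ is nonincreasing along every orbit. Hence $\|e^k-e^0\|_H\le k\sigma_p\|e^0\|_H$, which proves the first claim.

If $T_p$ is an isometry, it is normal in the $H$-inner product. It therefore preserves the subspace of minimizers, and on that subspace each step multiplies the squared norm by $1-\lambda_k(1-\lambda_k)\sigma_p^2$. The last claim follows from Bernoulli's inequality. ■

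In $M_1+cM_2$, the diagonal blocks of $M$ are multiplied by $b=\alpha+(1-\alpha)c$, and the other blocks by $c$. For any complex $c$ with $b\ne0$, the matrix $Z_0^\top(M_1+cM_2)Z_0$ is invertible. Eliminating $w$ forward and $y$ backward in (4) shows that its Schur complement in $Z_1^\top(M_1+cM_2)Z_1$ is

$$b\begin{bmatrix}P^L_{ii}&-f(c/b)^{N-1}\\ f(c/b)^{N-1}&Q^R_{jj}\end{bmatrix}.$$

Therefore

$$r(c)\doteq\frac{\det Z_1^\top(M_1+cM_2)Z_1}{\det Z_0^\top(M_1+cM_2)Z_0}=b^2\Big(\gamma+f^2(c/b)^{2N-2}\Big). \tag{14}$$

Our first bound comes from a zero of $r$ near 1. It uses only $q^1$, so it holds even if $H$ is tuned to the linear term.

**Proposition 4.** *For a definite, coupled problem, $K\gtrsim1+\alpha N$, uniformly in $\alpha\in[0,1]$.*

*Proof.* Choose θ with $\theta^{2N-2}=-\gamma/f^2$ and $|\theta-1|\le C/N$. Since $K\ge1$, we may assume $\alpha\ge2C/N$. Put $c=\alpha\theta/(1-(1-\alpha)\theta)$. Then $b\neq0$, $c/b=\theta$, and

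$$|c-1|=\frac{|\theta-1|}{|1-(1-\alpha)\theta|}\le\frac{2C}{\alpha N}.$$

By (14), some complex $x\ne0$ in the range of $Z_1$ satisfies $Z_1^\top(M_1+cM_2)x=0$. For $e=(I+H^{-1}M_2)x$, formula (12) gives

$$d=(c-1)Y_1H^{-1}M_2x=\tfrac12(c-1)Y_1(I-V_1)e.$$

Thus $\sigma_1\le2|c-1|$, and Lemma 3 applies. ■

The same bound applies to anchoring, averaging, and restarting on a prescribed schedule. Such schemes have $e^k=\pi(T_1)e^0$, where π is a polynomial of degree at most $k$ with $\pi(1)=1$ and $|\pi|\le1$ on the unit disk. Bernstein's inequality bounds $(\pi(z)-1)/(z-1)$ by $k$ on the disk. Von Neumann's inequality then gives $\|e^k-e^0\|_H\le k\|(I-T_1)e^0\|_H$, as before.

### 2.2 Comparing the Two Faces

Stronger bounds come from requiring one metric to work on both faces.

**Lemma 5.** *For $c>0$, both matrices $I-T_p(c)$ are invertible, and*

$$\phi(c)\doteq\frac{\det(I-T_1(c))}{\det(I-T_0(c))}\qquad\text{satisfies}\qquad\frac{\phi(c)}{\phi(1)}=\frac{r(c)}{r(1)}. \tag{15}$$

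*Moreover, $\operatorname{rank}(U_1-U_0)\le2$ and $\|dV_c/dc\|\le1/c$.*

*Proof.* Let $X=(H+cM_2)^{-1}H$. Then

$$I-T_p(c)=2\big(I-Y_pH^{-1}(H-cM_2)\big)X.$$

The identity $\det(I-AB)=\det(I-BA)$ yields

$$\det(I-T_p(c))=\det(2X)\,\frac{\det Z_p^\top(M_1+cM_2)Z_p}{\det Z_p^\top(H+M_1)Z_p}.$$

This is nonzero by (14). The first factor does not depend on $p$, and the denominator does not depend on $c$. This proves (15).

If $Y_1g\in\operatorname{im}Z_0$, then $Y_1g$ satisfies the equations that define $Y_0g$. So $Y_0$ and $Y_1$ agree on a subspace of codimension at most 2. Finally,

$$\frac{dV_c}{dc}=-\frac2c(I-X)X=-\frac{I-V_c^2}{2c}.\qquad■$$

We will use a theorem of Davies and Simon [5]. If $T$ is a linear map of norm at most 1 on an $n$-dimensional inner product space, and 1 is not an eigenvalue, then

$$\operatorname{dist}(1,\operatorname{spec}T)\le\cot\!\Big(\frac{\pi}{4n}\Big)\,\big\|(I-T)^{-1}\big\|^{-1}. \tag{16}$$

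**Proposition 6.** *For a definite, coupled problem with $\alpha=1$,*

$$K\gtrsim N^2/\log^2N.$$

*Furthermore, for $q^0$ or $q^1$, some run satisfies*

$$\limsup_{k\to\infty}\|e^k\|^{1/k}\ge1-C\log^2N/N^2,$$

*where $C$ depends only on the continuous problem. This last bound is independent of the choice of norm.*

*Proof.* When $\alpha=1$, both $M_2$ and $Z_0^\top M_1Z_0$ are skew-symmetric. By (13), $T_0$ is an isometry.

Take $c=\exp(\sigma_0/2)$. Lemma 5 gives $\|T_0(c)-T_0\|\le\sigma_0/2$, so

$$\big\|(I-T_0(c))^{-1}(I-T_1(c))\big\|\le4/\sigma_0.$$

The matrix on the left differs from $I$ by rank at most 2, so at most two of its eigenvalues differ from 1. Hence $|\phi(c)|\le(4/\sigma_0)^2$. Exchanging the faces at $c=1$ similarly gives $1/|\phi(1)|\le(2/\sigma_1)^2$. Since $b=1$, (14) and (15) imply

$$\frac{f^2}{\gamma+f^2}\exp\big((N-1)\sigma_0\big)\le\frac{64}{\sigma_0^2\sigma_1^2}. \tag{17}$$

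Suppose first that $\sigma_1\ge N^{-3}$. Either $\sigma_0\le1/N$, or the right side of (17) is at most $64N^8$. In both cases $\sigma_0\lesssim(\log N)/N$, and the isometric case of Lemma 3 proves both assertions.

Suppose instead that $\sigma_1<N^{-3}$. The dimension is $O(N)$, so (16) gives an eigenvalue μ of $T_1$ with $|1-\mu|\lesssim N^{-2}$. Each step of (11) multiplies a corresponding eigenvector by a number of modulus at least $1-|1-\mu|$. For each $k$, its real or imaginary part is therefore a nonzero $e^0$ with

$$\|e^k\|_H\ge(1-|1-\mu|)^k\|e^0\|_H.$$

One of the two parts works for infinitely many $k$. Both assertions follow. ■

When the quadratic terms are absent, a quadratic bound holds for every $\alpha>0$, with an explicit constant.

**Proposition 7.** *Consider a coupled problem with all $P_t$ and $Q_t$ zero. The solutions for $q^0$ and $q^1$ are unique. For one of these linear terms, some run needs at least $\frac34\alpha^2(N-1)^2$ iterations to halve $\|e^k\|_H$.*

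*Proof.* The solution set is convex, and $x^*$ is isolated in it because $I-T_p$ is invertible. This proves uniqueness. By (13), both $T_p$ are isometries.

Let $G_p=(I-T_p)^{-1}U_p$, so that $\|G_p\|\le1/\sigma_p$. The difference

$$G_1-G_0=(I-T_1)^{-1}(U_1-U_0)(I+V_1G_0)$$

has rank at most 2. Differentiating (15) at $c=1$, with $\gamma=0$, gives

$$2\alpha(N-1)\le\frac{r'(1)}{r(1)}=-\operatorname{tr}\Big((G_1-G_0)\frac{dV_c}{dc}\Big|_{c=1}\Big)\le\frac2{\sigma_0}+\frac2{\sigma_1}.$$

So $1/\sigma_p\ge\alpha(N-1)/2$ for some $p$. Now apply Lemma 3. ■

### 2.3 Scalar Metrics

The implementation in [7] uses $\alpha=0.05$ and $H=\nu I$, with ν constant once $N$ is large. No other rule for ν avoids quadratic growth.

**Proposition 8.** *For a definite, coupled problem, fixed $\alpha\in(0,1]$, and $H=\nu I$,*

$$K\gtrsim N^2\,\frac{(\nu^2+\alpha^2)^2}{\nu(\nu+4L)}\gtrsim N^2,$$

*uniformly in $\nu>0$.*

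*Proof.* Use $q^0$. Start from the error $\xi=0$, $y=0$, $w_t=ta$, where $a\ne0$ is small. Each block of $S\zeta$ has norm at most $(1+L)\|a\|$, so $\|S\zeta\|\lesssim\|\zeta\|/N$. By (12), $d^0=(0,-(\nu I+\alpha J)^{-1}S\zeta)$. Also $(He^0)_\zeta=(\nu I-\alpha J+S)\zeta$. For large $N$, it follows that

$$\|d^0\|_H^2=\frac{\nu\|S\zeta\|^2}{\nu^2+\alpha^2},\qquad \|e^0\|_H^2\ge\frac{\nu^2+\alpha^2}{4\nu}\|\zeta\|^2.$$

By (10), every step has $\hat\xi=0$ and equality in (7). Thus $\hat x^\top M_1\hat x=0$ and $x^\top M_2x\le L\|d_\xi\|^2$. Since $\|d^k\|_H$ is nonincreasing, each step reduces $\|e^k\|_H^2$ by at most $(1+4L/\nu)\|d^0\|_H^2$. Halving the error requires a total reduction of $\frac34\|e^0\|_H^2$, which gives the first bound. The fraction in that bound has a positive infimum over $\nu>0$. ■

## 3. Metrics That Attain the Bounds

In this section the problem is definite, the constraint sets are arbitrary nonempty closed convex sets, and $\lambda_k\equiv\lambda\in(0,1)$. Constants may depend on λ. Every metric below is block diagonal by time step, so (2) remains parallel and (3) remains block tridiagonal.

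Define

$$\Delta^2=\|d\|_H^2+(1-\alpha)|\xi|^2+\alpha|\hat\xi|^2.$$

Convexity gives $|\tilde\xi|\le\Delta$, and Lemma 2 gives

$$\Delta_k^2\lesssim\|e^k\|_H^2-\|e^{k+1}\|_H^2. \tag{18}$$

Hence a bound $\|e\|_H\le\Lambda\Delta$ at every step, with $\Lambda\ge1$, implies $K\lesssim\Lambda^2$.

### 3.1 Diagonal Metrics

**Proposition 9.** *For a definite problem, the following hold.*

1. *If $H=\nu I$ with ν fixed, then $K\lesssim N^2$.*
2. *If $H=\operatorname{diag}(W,(\alpha+\delta)I)$, then $K\lesssim(1+\alpha N)^2$, uniformly in $\alpha\in[0,1]$.*
3. *Let $\alpha=1$ and $\kappa=(\log N)/(4N)$. Let Γ multiply $y_t$ by $\exp(\kappa t)$ and $w_t$ by $\exp(-\kappa t)$. If $H=\operatorname{diag}(W,\Gamma^2)$, then $K\lesssim N^2/\log^2N$.*

*Proof.* For statement 1, (6) and (8) give $\|\zeta\|\lesssim N\Delta$. Also $\|\xi\|\le\|\tilde\xi\|+\|d_\xi\|\lesssim\sqrt N\Delta$. Since $M_2$ is bounded in the Euclidean norm, $\|e\|_H\lesssim N\Delta$.

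For statement 2, put $\nu=\alpha+\delta$, so that $N\nu\ge1$. We have

$$|\xi|\le2\Delta,\qquad\|(Hd)_\zeta+\alpha Jd_\zeta\|\le2\sqrt\nu\,\Delta,\qquad\|\varrho\|\lesssim\sqrt\nu\,\Delta.$$

By (6) and (8), $\|\zeta\|_\infty\lesssim\sqrt{N\nu}\,\Delta$. Then (5) gives $|(He)_\xi|_*\lesssim\sqrt{N\nu}\,\Delta$, while (9) gives

$$\nu^{-1/2}\|(He)_\zeta\|=\nu^{-1/2}\|(\nu I-\alpha J)\zeta+\varrho\|\lesssim N\nu\,\Delta.$$

The squares of these two quantities sum to $\|e\|_H^2$. Thus $\|e\|_H\lesssim N\nu\Delta$.

For statement 3, note that $\Gamma^{-1}J\Gamma^{-1}=J$, and that $S_\kappa=\Gamma^{-1}S\Gamma^{-1}$ is obtained from $S$ by replacing each $A_t$ with $\exp(-\kappa)A_t$. In the Euclidean operator norm, for large $N$,

$$\|S_\kappa-J\|\le(1+L\delta)\exp(-\kappa)\le\exp(-\kappa/2).$$

Since $J$ is orthogonal, $\|S_\kappa^{-1}\|\lesssim1/\kappa$. Equation (8) becomes

$$\Gamma\zeta=\Gamma S^{-1}E^\top\tilde\xi-S_\kappa^{-1}(I+J)\Gamma d_\zeta.$$

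Using (6) and $\|\Gamma\|=N^{1/4}$, we obtain

$$\|\Gamma\zeta\|\lesssim(N^{3/4}+1/\kappa)\Delta\lesssim\Delta/\kappa.$$

Again $|\xi|\le2\Delta$. Finally, $H^{-1/2}M_2H^{-1/2}$ is bounded, because its only nonzero blocks are $W^{-1/2}(\Pi-\Pi_0)W^{-1/2}$ and $S_\kappa-J$. Hence $\|e\|_H\lesssim\|x\|_H\lesssim\Delta/\kappa$. ■

Statement 2 and Proposition 4 show that, for definite coupled problems, a bounded $K$ is attainable exactly when $\alpha N$ is bounded. Statement 3 shows that the logarithms in Proposition 6 cannot be removed.

### 3.2 A Metric Coupling States and Controls

Now fix $0<\alpha<1$ and suppose $h,m\ge s$. Constants may depend on α.

Define a linear map $R$ from ξ-space to ζ-space as follows. For $2\le t\le N-1$, it copies the first $s$ coordinates of $u_t$ into the position of $y_t$, and the first $s$ coordinates of $v_t$ into the position of $w_t$. It puts zeros in stages 1 and $N$. Then $RR^\top$ is the projection onto the interior stages, $RW=\delta R$, and $\|R\xi\|\le|\xi|/\sqrt\delta$.

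With $\beta=(L+1)/\alpha$, define $H$ by

$$x^\top Hx=\|\zeta+\beta\delta R\xi\|^2+\beta^2\delta|\xi|^2. \tag{19}$$

This form is equivalent to $\|\zeta\|^2+\delta|\xi|^2$, uniformly in $N$, and

$$(Hx)_\zeta=\zeta+\beta\delta R\xi,\qquad (Hx)_\xi-\beta\delta R^\top(Hx)_\zeta=\beta^2\delta W\xi. \tag{20}$$

The proof below examines a window of order $N$ iterations. If the error decreases little during the window, the coupling in (19) forces it to stay near its mean. That mean is small, because the steps $d^k$ telescope.

**Proposition 10.** *For a definite problem with $h,m\ge s$ and fixed $\alpha\in(0,1)$, the metric (19) gives $K\lesssim N$.*

*Proof.* Since $0<\alpha<1$, the definition of Δ, together with (5), (8), and (9), gives

$$|\xi|+|\hat\xi|+|d_\xi|+\|\varrho\|+\|S\zeta\|\lesssim\Delta. \tag{21}$$

*Recovering ζ from $e_\xi$.* Apply the second identity in (20) to the vector $e-x=H^{-1}M_2x$. Multiply by $R/\delta$ and substitute (9). The result is

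$$\beta^2\delta Re_\xi=F\zeta+g, \tag{22}$$

where

$$F=\alpha\beta RR^\top J+(1-\alpha)RE/\delta,$$

$$g=\beta^2\delta R\xi+R(\Pi-\alpha\Pi_0)\xi/\delta-\beta RR^\top\varrho.$$

The interior rows of Π are of order δ and involve only variables of weight δ. So (21) gives $\|g\|\lesssim\sqrt N\Delta$.

For any vector $\zeta'$, we have $\|RE\zeta'\|\le L\delta\|RR^\top\zeta'\|$. Since $\alpha\beta=L+1$, it follows that $\|F\zeta'\|\ge\|RR^\top\zeta'\|$. By (4), the first and last stages of $\zeta'$ are bounded in terms of $S\zeta'$ and the adjacent interior stages. Therefore

$$\|\zeta'\|\lesssim\|F\zeta'\|+\|S\zeta'\|. \tag{23}$$

*Distance from the mean.* Take an integer $\ell\ge N$, and let bars denote means over $k=0,\dots,\ell-1$. Put $\eta^2=\ell^{-1}\sum_{k<\ell}\Delta_k^2$, and choose $k<\ell$ with $\Delta_k\le\eta$. The linear identities above also hold for the means. By the triangle and Cauchy–Schwarz inequalities, so do (21) and the bound on $g$, with η in place of Δ.

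Summing the increments $2\lambda d_\xi$ gives $|e^k_\xi-\bar e_\xi|\lesssim\ell\eta$. Subtract the mean of (22) from (22) at step $k$, and apply (23). Since $\ell\ge N$,

$$\|\zeta^k-\bar\zeta\|\lesssim\ell\eta/\sqrt N+\sqrt N\eta\lesssim\ell\eta/\sqrt N.$$

By (9) and (20), $(He)_\zeta=(I-\alpha J)\zeta+\beta\delta R\xi+\varrho$. Consequently,

$$\|e^k-\bar e\|_H^2=\|(H(e^k-\bar e))_\zeta\|^2+\beta^2\delta|e^k_\xi-\bar e_\xi|^2\lesssim\ell^2\eta^2/N. \tag{24}$$

*Size of the mean.* We have $\bar d=(e^\ell-e^0)/(2\lambda\ell)$, so $\|\bar d\|_H\le\|e^0\|_H/(\lambda\ell)$. The mean of (8) and the bound (6) give

$$\|\bar\zeta\|_\infty\lesssim\eta+\sqrt N\,\|e^0\|_H/\ell.$$

Since $H$ is equivalent to $\operatorname{diag}(\delta W,I)$, (5) yields

$$\|\bar e\|_H\lesssim\sqrt N\big(|\bar\xi|+\|\bar\zeta\|_\infty\big)\lesssim\sqrt N\eta+(N/\ell)\|e^0\|_H. \tag{25}$$

*Contraction over the window.* Combining (24), (25), and $\|e^\ell\|_H\le\|e^k\|_H$, we obtain

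$$\|e^\ell\|_H^2\le C\frac{N^2}{\ell^2}\|e^0\|_H^2+C\frac{\ell}{N}\sum_{k<\ell}\Delta_k^2,$$

with $C$ independent of ℓ. Let ℓ be a fixed multiple of $N$, large enough that $CN^2/\ell^2\le\frac12$. By (18), there is a constant $C'$ such that

$$\|e^\ell\|_H^2\le\tfrac12\|e^0\|_H^2+C'\big(\|e^0\|_H^2-\|e^\ell\|_H^2\big).$$

Every ℓ iterations therefore multiply the squared error by at most $(C'+\frac12)/(C'+1)<1$. A bounded number of such windows halves the error. ■

## 4. Conclusion

Propositions 4, 6, and 8–10 establish the table in the introduction. On every definite, coupled problem, moving a fixed positive fraction of the diagonal blocks into the constrained step rules out mesh independence, whatever the metric. At $\alpha=1$, the best metric gains exactly a factor of order $\log^2N$ over the identity. For $0<\alpha<1$ and $h,m\ge s$, a stagewise metric gains a full factor of $N$. Proposition 7 shows that a count of order $N$ is impossible when the quadratic terms vanish. These findings are consistent with the preference for small α reported in [7], whose test problems have $h=m=s$.

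The results are asymptotic worst-case statements, and we have not tested the new metrics numerically. Propositions 4 and 8 concern the method's own norm, whereas Proposition 6 also bounds the asymptotic rate in every norm. Propositions 6 and 7 do not cover a metric chosen with knowledge of $q$, and none of the bounds covers a metric that changes during the run. The exact order for $0<\alpha<1$ with $\min\{h,m\}<s$ also remains open; our results place it between $N$ and $N^2$.
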